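# A Short Proof and a Correction of the Xu–Ye Theorem on Sample Average Approximation of Stochastic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the theorem of Xu and Ye on stationary points of sample average approximations of stochastic mathematical programs with equilibrium constraints. Two examples show that the theorem is false as printed. We prove all of its conclusions after adding two conditions on the constraints. Both conditions are necessary if the theorem is to hold for every objective. Convergence of stationary points needs only the first, which is automatic when the constraint sets are polyhedral or when the constraint qualification is imposed on the full multiplier. The proof applies the scalar strong law of large numbers to countably many suprema of difference quotients. It invokes no uniform, epigraphical or set-valued law of large numbers and no calculus of equi-semicontinuity.

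**Keywords** SMPEC · Sample average approximation · Coderivative · Graphical convergence · M-stationary point

**Mathematics Subject Classifications (2020)** 90C15 · 90C33 · 90C46 · 49J53

## 1 Introduction

Our subject is the stochastic mathematical program with equilibrium constraints (SMPEC)

$$
\min_{z=(x,y)}\ \mathbb E[f(z,\xi)]\quad\text{s.t.}\quad z\in C,\quad 0\in\mathbb E[F(z,\xi)]+\mathcal N_Y(y). \tag{1}
$$

Here $C\subset\mathbb R^n\times\mathbb R^m$ and $Y\subset\mathbb R^m$ are closed, $\mathcal N_Y$ is the limiting normal cone, $f$ is locally Lipschitz in $z$, and the $\mathbb R^m$-valued map $F$ is continuously differentiable in $z$. Replacing $\mathbb E$ by the average over an iid sample $\xi^1,\dots,\xi^N$ gives the sample average approximation (SAA) problem.

Write the first order conditions of the true and SAA problems as $0\in\mathcal H(z,\eta)$ and $0\in\mathcal H^N(z,\eta)$, where $\eta$ is a multiplier (see Section 3). The main theorem of Xu and Ye [14, Theorem 4.8] makes four assertions about a feasible point $z$, each with probability one (w.p.1):

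- **(a)** $\mathcal H^N$ is asymptotically equi-outer semicontinuous at $(z,\eta)$ for every $\eta$.
- **(b)** The graphical and pointwise outer limits of $\mathcal H^N$ agree there.
- **(c)** These limits are contained in $\mathcal H(z,\eta)$.
- **(d)** If $z$ is a cluster point of SAA stationary points and satisfies the no nonzero abnormal multiplier constraint qualification (NNAMCQ), then $z$ is stationary for the true problem.

Their proof develops sum and composition rules for equi-semicontinuity. It combines these with uniform laws of large numbers, the Artstein–Vitale law [1], a result from a preprint of Wets and Xu, and the theory of graphical convergence [9, Chapter 5]. Two further results are used to bound the multipliers.

A shorter argument can be assembled from other work. The objective can be handled by the set-valued laws of Shapiro and Xu [10] or Norkin and Wets [8]. Alternatively, one can apply the epigraphical law of Artstein and Wets [2] to Clarke directional derivatives, as Milz [7] and Atenas et al. [3, Lemma 2.10] do under regularity assumptions. Both routes leave the probabilistic difficulty inside a cited theorem. Le [6] proves a graphical law by weak convergence, but assumes joint outer semicontinuity in $(z,\xi)$, which partial subdifferentials may lack. Uniform convergence of subdifferentials fails in general, as Tian and Royset show [12].

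Our results are the following.

- Each of (a)–(d) can fail under the printed hypotheses, so the literal statement cannot be proved. We prove (c) and (d) under a closedness condition (C1), and (a) and (b) under a condition (C2). These conditions are what (c) and (a) say for $f=0$. Hence no weaker conditions on the constraints can repair the theorem for all objectives.
- Condition (C1) holds if $C$ and $Y$ are finite unions of polyhedra, if $C=X\times\mathbb R^m$, or if NNAMCQ is taken to include the coderivative multiplier. In these cases (c) and (d) hold with no other change. The Lipschitz continuity of $\nabla F$ and the compactness hypothesis of [14] are not needed. Condition (C2) is restrictive, but we do not use it for (c) or (d).
- The proof of (c) and (d) consists of one lemma, derived from the scalar strong law, and one passage to the limit. The lemma treats $\partial f$, $F$ and $\nabla F$ alike. The same passage to the limit gives both conclusions, with no separate argument for bounded multipliers.

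Section 2 collects background, and Section 3 sets up the optimality conditions. Section 4 proves the corrected theorem. Section 5 gives the counterexamples, which have complementarity constraints.

## 2 Preliminaries

We write $\mathcal B$ for the closed Euclidean unit ball and set $\operatorname{dist}(h,\emptyset)=\infty$. The law of $\xi$ is $P$, and $\mathbb E_N[\varphi]:=\frac1N\sum_{k=1}^N\varphi(\xi^k)$, with Minkowski addition if $\varphi$ is set-valued.

A sequence of points indexed by $N$ need only be defined for infinitely many $N$, and its limit is taken along those $N$. It may depend on the sample path in any way.

### 2.1 Variational Analysis

For a closed set $S$, the graph of the limiting normal cone $\mathcal N_S$ is the closure of the graph of the proximal normal cone. Both cones are empty outside $S$. The coderivative of $\mathcal N_Y$ is

$$
D^*\mathcal N_Y(y,w)(\eta):=\{\zeta:(\zeta,-\eta)\in\mathcal N_{\operatorname{gph}\mathcal N_Y}(y,w)\}.
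$$

Thus the relation $\zeta\in D^*\mathcal N_Y(y,w)(\eta)$ is preserved by limits in $(y,w,\eta,\zeta)$ and by positive scaling of $(\eta,\zeta)$.

Let $g:\mathbb R^p\to\mathbb R$ be $\kappa$-Lipschitz near $u$. Its Clarke derivative

$$
g^\circ(u;d):=\limsup_{u'\to u,\ t\downarrow0}\frac{g(u'+td)-g(u')}{t}
$$

is sublinear and $\kappa$-Lipschitz in $d$. The limiting subdifferential $\partial g$ satisfies

$$
\operatorname{conv}\partial g(u)=\{v: v^Td\le g^\circ(u;d)\ \text{for all }d\}, \tag{2}
$$

and $\partial g=\{\nabla g\}$ if $g$ is continuously differentiable. See [4, Chapter 2] and [9, Chapters 8 and 9].

### 2.2 Limits of Set-Valued Mappings

The *graphical outer limit* $(\text{g-}\limsup S^N)(u)$ of mappings $S^N$ is the set of all $h$ for which there are sequences with

$$
u^N\to u,\qquad h^N\in S^N(u^N),\qquad h^N\to h. \tag{3}
$$

Requiring $u^N=u$ gives a subset, the *pointwise outer limit* $(\text{p-}\limsup S^N)(u)$.

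The mappings are *asymptotically equi-outer semicontinuous* (equi-osc) at $u$ if for all $\epsilon,\rho>0$ there are $N_0$ and a neighborhood $V$ of $u$ such that

$$
S^N(u')\cap\rho\mathcal B\subset S^N(u)+\epsilon\mathcal B\qquad\text{for } u'\in V,\ N\ge N_0.
$$

Since $\rho\mathcal B$ is compact, this is equivalent to

$$
\operatorname{dist}(h^N,S^N(u))\to0\quad\text{for all sequences as in Eq. 3.} \tag{4}
$$

Equation 4 immediately implies that the two outer limits agree at $u$.

### 2.3 Expectation of Random Subdifferentials

Call $g(u,\xi)$ a *Lipschitz integrand* if it is measurable in $\xi$ and, on every ball $B\subset\mathbb R^p$, Lipschitz in $u$ with an integrable constant $\kappa_B(\xi)$. Derivatives are always taken in $u$. The function $g^\circ(u,\xi;d)$ is measurable in $\xi$, because its defining limit can be computed over rational $u'$ and $t$.

The expectation of a random set is the set of expectations of its integrable selections. We use two classical facts about a Lipschitz integrand $g$ and a fixed point $u$. Both are proved in the Appendix.

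**Lemma 2.1** (Strassen [11]) *If $a^Td\le\mathbb E[g^\circ(u,\xi;d)]$ for all $d\in\mathbb Q^p$, then $a\in\mathbb E[\operatorname{conv}\partial g(u,\xi)]$.*

**Lemma 2.2** (Artstein and Vitale [1]) *W.p.1, $\operatorname{dist}(a,\mathbb E_N[\partial g(u,\xi)])\to0$ for all $a\in\mathbb E[\operatorname{conv}\partial g(u,\xi)]$.*

Lemma 2.2 is needed only for (a) and (b).

## 3 Optimality Conditions

**Assumption 3.1** *The function $f$ and the components of $F$ are Lipschitz integrands and are integrable for each $z$. The map $F(\cdot,\xi)$ is continuously differentiable.*

This follows from [14, Assumption 3.1] after discarding a null set of values of $\xi$. Put

$$
\begin{aligned}
\bar F(z)&:=\mathbb E[F(z,\xi)], &\mathcal A(z)&:=\mathbb E[\operatorname{conv}\partial f(z,\xi)],\\
\hat F^N(z)&:=\mathbb E_N[F(z,\xi)], &\mathcal A^N(z)&:=\mathbb E_N[\partial f(z,\xi)].
\end{aligned}
$$

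Dominated convergence gives $\nabla\bar F(z)=\mathbb E[\nabla F(z,\xi)]$. We gather the unbounded terms of the optimality conditions in the deterministic mapping

$$
\mathcal K(z,w,\eta):=\{0_n\}\times D^*\mathcal N_Y(y,-w)(\eta)+\mathcal N_C(z),
$$

which satisfies $t\mathcal K(z,w,\eta)=\mathcal K(z,w,t\eta)$ for $t>0$. Set

$$
\mathcal M(z,\eta):=\mathcal K(z,\bar F(z),\eta),\qquad \mathcal M^N(z,\eta):=\mathcal K(z,\hat F^N(z),\eta).
$$

The mappings of [14, Eqs. 18 and 19] are then

$$
\begin{aligned}
\mathcal H(z,\eta)&=\mathcal A(z)+\nabla\bar F(z)^T\eta+\mathcal M(z,\eta),\\
\mathcal H^N(z,\eta)&=\mathcal A^N(z)+\nabla\hat F^N(z)^T\eta+\mathcal M^N(z,\eta).
\end{aligned}
$$

**Definition 3.2** A point $z$ is *stationary* for the true problem if $0\in\mathcal H(z,\eta)$ for some $\eta$. It is stationary for the SAA problem if $0\in\mathcal H^N(z,\eta)$ for some $\eta$. *NNAMCQ* holds at $z$ if $0\in\nabla\bar F(z)^T\eta+\mathcal M(z,\eta)$ implies $\eta=0$.

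These are the notions used in [14, Theorem 4.8]. NNAMCQ does not prevent the two summands of $\mathcal K$ from cancelling when $\eta=0$. Such cancellation is excluded by the condition

$$
\zeta\in D^*\mathcal N_Y(y,-\bar F(z))(0),\quad (0,-\zeta)\in\mathcal N_C(z)\quad\Longrightarrow\quad\zeta=0. \tag{Q}
$$

Together, NNAMCQ and (Q) say that the full abnormal multiplier $(\eta,\zeta)$ must vanish. Condition (Q) is automatic if $C=X\times\mathbb R^m$ or $Y=\mathbb R^m$.

Call a finite union of closed convex polyhedra *piecewise polyhedral*. The next proposition follows by standard arguments of normal cone calculus.

**Proposition 3.3** *Suppose that (Q) holds at $z$, or that $C$ and $Y$ are piecewise polyhedral. If $\mu_j\in\mathcal K(z_j,w_j,\eta_j)$ and $(z_j,w_j,\eta_j,\mu_j)\to(z,\bar F(z),\eta,\mu)$, then $\mu\in\mathcal M(z,\eta)$.*

*Proof* Assume (Q), and write $\mu_j=(0,\zeta_j)+\nu_j$ according to the definition of $\mathcal K$. If $\|\zeta_j\|\to\infty$ along a subsequence, then dividing by $\|\zeta_j\|$ and passing to a limit gives a unit vector $\zeta$ that violates (Q). So $(\zeta_j,\nu_j)$ is bounded, and any of its cluster points shows that $\mu\in\mathcal M(z,\eta)$.

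For the second case, let $S=\bigcup_iS_i$ be piecewise polyhedral. Classify the points $s\in S$ by the signs of the finitely many affine functions that define the $S_i$. On each class $R$, the proximal normal cone $\bigcap_{i:\,s\in S_i}\mathcal N_{S_i}(s)$ is a fixed polyhedral cone $K_R$. Hence $\operatorname{gph}\mathcal N_S=\bigcup_R(\operatorname{cl}R)\times K_R$ is piecewise polyhedral.

Apply this to $C$, $Y$ and $\operatorname{gph}\mathcal N_Y$. The graph of $\mathcal K$ is a linear image of the intersection of $\operatorname{gph}\mathcal N_C\times\operatorname{gph}\mathcal N_{\operatorname{gph}\mathcal N_Y}$ with a subspace. It is therefore piecewise polyhedral, and so closed. □

## 4 Convergence Analysis

The statement of the following lemma is known from [8, 10]. To prove it we take the countable base argument familiar from epigraphical laws [2] and apply it directly to difference quotients. This avoids measurable multifunctions, covering arguments and Hausdorff distances. Countable families of difference quotients also appear in [13], where they yield uniform laws under additional structural assumptions.

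**Lemma 4.1** *Let $g$ be a Lipschitz integrand. W.p.1 the following holds: whenever $u^N\to u$ and $a^N\in\mathbb E_N[\partial g(u^N,\xi)]$, the sequence $\{a^N\}$ is bounded and its cluster points lie in $\mathbb E[\operatorname{conv}\partial g(u,\xi)]$.*

*Proof* For $d\in\mathbb Q^p$ and an open ball $B$ with rational center and radius, let

$$
\varphi_{B,d}(\xi):=\sup\left\{\frac{g(u'+td,\xi)-g(u',\xi)}{t}:\ t>0,\ \ u',\,u'+td\in B\right\}.
$$

Rational $u'$ and $t$ suffice, so $\varphi_{B,d}$ is measurable. Also $|\varphi_{B,d}|\le\kappa_B\|d\|$. By the scalar strong law, w.p.1 we have $\mathbb E_N[\varphi_{B,d}]\to\mathbb E[\varphi_{B,d}]$ for all of these countably many pairs $(B,d)$. Fix such a sample path.

If $u\in B$, then $u^N\in B$ for large $N$, and Eq. 2 gives

$$
d^Ta^N\le\mathbb E_N[g^\circ(u^N,\xi;d)]\le\mathbb E_N[\varphi_{B,d}]\longrightarrow\mathbb E[\varphi_{B,d}].
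$$

Taking for $d$ the coordinate vectors and their negatives shows that $\{a^N\}$ is bounded. Any cluster point $a$ satisfies $d^Ta\le\mathbb E[\varphi_{B,d}]$. As $B$ shrinks to $u$, we have $\varphi_{B,d}(\xi)\to g^\circ(u,\xi;d)$ by the definition of $g^\circ$. Dominated convergence gives $d^Ta\le\mathbb E[g^\circ(u,\xi;d)]$, and Lemma 2.1 applies. □

The two conditions on the constraints are:

- **(C1)** at $z$: $(\text{g-}\limsup\mathcal M^N)(z,\eta)\subset\mathcal M(z,\eta)$ for all $\eta$.
- **(C2)** at $(z,\eta)$: $\mathcal M^N$ is asymptotically equi-osc at $(z,\eta)$.

**Theorem 4.2** *Let Assumption 3.1 hold. W.p.1, statements (i)–(iii) hold simultaneously for all $z$.*

(i) *If (Q) holds at $z$, or if $C$ and $Y$ are piecewise polyhedral, then (C1) holds at $z$.*

(ii) *If (C1) holds at $z$, then for all $\eta$,*

$$
(\text{p-}\limsup\mathcal H^N)(z,\eta)\subset(\text{g-}\limsup\mathcal H^N)(z,\eta)\subset\mathcal H(z,\eta).
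$$

(iii) *Let $z$ be a cluster point of stationary points $z^N$ of the SAA problems. If (C1) and NNAMCQ hold at $z$, then $z$ is stationary for the true problem.*

*Moreover, for each fixed $z$, the following holds w.p.1 for all $\eta$.*

(iv) *If (C2) holds at $(z,\eta)$, then $\mathcal H^N$ is asymptotically equi-osc at $(z,\eta)$, and its graphical and pointwise outer limits agree there.*

*Proof* Fix a sample path on which Lemma 4.1 holds for the two Lipschitz integrands $f(z,\xi)$ and $\eta^TF(z,\xi)$, the latter with variable $(z,\eta)$. The second integrand is continuously differentiable with gradient $(\nabla F^T\eta,F)$. The lemma therefore says that $(z^N,\eta^N)\to(z,\eta)$ implies

$$
\nabla\hat F^N(z^N)^T\eta^N\to\nabla\bar F(z)^T\eta,\qquad \hat F^N(z^N)\to\bar F(z). \tag{5}
$$

Part (i). Apply Proposition 3.3 with $w^N=\hat F^N(z^N)$, using Eq. 5.

Parts (ii) and (iii). Suppose that $(z^N,t^N,\eta^N,h^N)\to(z,t,\eta,h)$ and

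$$
h^N=t^Na^N+\nabla\hat F^N(z^N)^T\eta^N+\mu^N,\qquad a^N\in\mathcal A^N(z^N),\quad\mu^N\in\mathcal M^N(z^N,\eta^N). \tag{6}
$$

By Lemma 4.1, $a^N\to a\in\mathcal A(z)$ along a subsequence. By Eqs. 5 and 6, $\mu^N$ converges along it too. Under (C1) its limit lies in $\mathcal M(z,\eta)$, so

$$
h\in t\mathcal A(z)+\nabla\bar F(z)^T\eta+\mathcal M(z,\eta). \tag{7}
$$

The case $t^N=1$ proves (ii).

For (iii), let $0\in\mathcal H^N(z^N,\lambda^N)$ with $z^N\to z$. Multiply by $t^N:=1/(1+\|\lambda^N\|)$. This gives Eq. 6 with $h^N=0$ and $\eta^N=t^N\lambda^N$. Since $t^N+\|\eta^N\|=1$, we may assume that $(t^N,\eta^N)$ converges. Then Eq. 7 holds with $h=0$ and $t+\|\eta\|=1$. NNAMCQ excludes $t=0$, and division by $t$ gives $0\in\mathcal H(z,\eta/t)$.

Part (iv). Take a path on which Lemma 2.2 also holds for $f$ at $z$. Consider Eq. 6 with $t^N=1$. As above, every subsequence has a further subsequence along which $a^N\to a\in\mathcal A(z)$ and $\mu^N$ converges. Along it,

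$$
\begin{aligned}
\operatorname{dist}(h^N,\mathcal H^N(z,\eta))\le{}&\operatorname{dist}(a^N,\mathcal A^N(z))+\|\nabla\hat F^N(z^N)^T\eta^N-\nabla\hat F^N(z)^T\eta\|\\
&+\operatorname{dist}(\mu^N,\mathcal M^N(z,\eta)).
\end{aligned}
$$

The three terms tend to zero by Lemma 2.2, Eq. 5 and (C2), respectively. This verifies Eq. 4, which gives both claims. □

*Remark 4.3* Conditions (C1) and (C2) lose nothing. Take the admissible objective $f=0$. Then $\mathcal H^N$ and $\mathcal M^N$ differ only by the single-valued term $\nabla\hat F^N(z)^T\eta$. By Eq. 5, this term tends to $\nabla\bar F(z)^T\eta$ along every sequence of arguments converging to $(z,\eta)$. Subtracting it turns (c) into (C1) and (a) into (C2). Any hypothesis on the constraints that yields (a)–(d) at $z$ for all objectives must therefore imply both conditions there.

*Remark 4.4* The scaling in Part (iii) is the classical Fritz John normalization, a form of which appears in the appendix of [14]. Separating a bounded term from a term with closed graph is also standard; compare [6, Corollary 2]. In Part (iv) the point is fixed before the null set is chosen, as in the proof in [14].

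## 5 Complementarity Case

For $Y=\mathbb R^m_+$, Definition 3.2 describes M-stationarity [14, Section 5]. If $C$ is piecewise polyhedral, Theorem 4.2 gives (c) and (d) with no further condition.

Assertions (a) and (b) then hold at a feasible point $z$ provided that every component $F_i(z,\xi)$ with mean zero vanishes almost surely. Indeed, $D^*\mathcal N_Y(y,-w)$ depends only on the signs of the components of $y$ and $w$. So w.p.1 we have $\mathcal M^N(z,\cdot)=\mathcal M(z,\cdot)$ for large $N$, and (C1) implies (C2).

The following examples satisfy every hypothesis of [14, Theorem 4.8]. In both, $Y=\mathbb R_+$. The graph of $\mathcal N_Y$ is locally a horizontal line at $(y,0)$ for $y>0$, and locally a vertical line at $(0,-1)$. Hence

$$
D^*\mathcal N_Y(y,0)(\eta)=\{0\}\quad(y>0),\qquad
D^*\mathcal N_Y(0,-1)(\eta)=\begin{cases}\mathbb R,&\eta=0,\\ \emptyset,&\eta\ne0.\end{cases} \tag{8}
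$$

**Example 5.1** (Failure of (a) and (b)) Let $C=\mathbb R^2$, $f=0$ and $F(x,y,\xi)=y-\xi$, with $\xi$ uniform on $[1,3]$. For $y>0$, the set $\mathcal H^N(z,\eta)$ equals $\{(0,\eta)\}$ if $y=\mathbb E_N[\xi]$, and is empty otherwise.

W.p.1 the sample means converge to $2$ and never equal $2$. At the feasible point $z=(0,2)$, the graphical outer limit is therefore $\{(0,\eta)\}$, while the pointwise outer limit is empty. So (b) fails, and with it (a).

The corresponding gap in [14] is in the proof of Proposition 4.6. Its final inclusion has $T(S(x))$ on the right, whereas equi-outer semicontinuity requires $T(S^\nu(x))$.

**Example 5.2** (Failure of (c) and (d)) Let

$$
C=\{(x_1,x_2,y):y=x_1x_2\},\qquad f=\sin x_2,\qquad F\equiv1.
$$

The data are deterministic and smooth, so $\mathcal H^N=\mathcal H$. By Eq. 8, only $\eta=0$ can occur as a multiplier, and NNAMCQ holds at every feasible point. At $z=(s,0,0)$,

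$$
\mathcal H(z,0)=(0,1,0)+\mathbb R\,(0,0,1)+\mathbb R\,(0,-s,1).
$$

This set contains $0$ exactly when $s\ne0$. Thus the stationary points $z^N=(1/N,0,0)$ converge to the origin, which is not stationary. This refutes (d), and it refutes (c) for the graphical limit.

Assertion (c) can fail for the pointwise limit too. Keep $F\equiv1$, and take $f=0$ and the convex cone

$$
C=\{(x_1,x_2,y):x_1\le0,\ y\le0,\ x_2^2\le2x_1y\}.
$$

Then $\mathcal N_C(0)=-C$. The set $\mathcal H(0,0)=-C+\mathbb R\,(0,0,1)$ contains $(\epsilon,1,0)$ for every $\epsilon>0$, but not $(0,1,0)$. The pointwise outer limit is the closure of this set, and so is strictly larger.

Here the gap is in Step 3 of the proof in [14], which counts one unbounded summand in $\mathcal H^N$ although there are two.

## Appendix

In both proofs, $\kappa\ge1$ is an integrable Lipschitz constant for $g$ near $u$.

### Proof of Lemma 2.1

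We follow Strassen's Hahn–Banach argument. On $L^1(\kappa\,dP;\mathbb R^p)$, the functional

$$
q(\phi):=\mathbb E[g^\circ(u,\xi;\phi(\xi))]
$$

is sublinear and bounded by the norm, hence continuous. By hypothesis it dominates $d\mapsto a^Td$ on the subspace of constant functions. The Hahn–Banach theorem and $L^1$–$L^\infty$ duality give a measurable $v$ such that

$$
\|v\|\le\kappa,\qquad \mathbb E[v]=a,\qquad \mathbb E[v^T\phi]\le q(\phi)\ \text{ for all }\phi.
$$

Take $\phi=d\,\mathbf 1_S$ with $S$ an arbitrary measurable set. It follows that almost surely $v(\xi)^Td\le g^\circ(u,\xi;d)$ for all rational $d$, and hence for all $d$. By Eq. 2, $v$ is a selection of $\operatorname{conv}\partial g(u,\cdot)$. □

### Proof of Lemma 2.2

Distance functions are 1-Lipschitz, so it suffices to treat a countable dense set of points $a$. We may therefore fix $a=\mathbb E[v]$, where $v$ is an integrable selection of $\operatorname{conv}\partial g(u,\cdot)$.

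We use the familiar greedy approximation of convex combinations (compare [5]). Set $s_0=0$. Successively choose $v_k\in\partial g(u,\xi^k)$ with $s_{k-1}^T(v_k-v(\xi^k))\le0$, and put $s_k:=s_{k-1}+v_k-v(\xi^k)$. The choice is possible because $v(\xi^k)$ is a convex combination of points of $\partial g(u,\xi^k)$. Then, w.p.1,

$$
\|s_N\|^2\le4\sum_{k\le N}\kappa(\xi^k)^2\le4N\,\mathbb E_N[\kappa]\,\max_{k\le N}\kappa(\xi^k)=o(N^2),
$$

since the convergence of $\mathbb E_N[\kappa]$ forces $\max_{k\le N}\kappa(\xi^k)=o(N)$. Hence $\frac1N\sum_{k\le N}v_k=\mathbb E_N[v]+s_N/N\to a$ w.p.1. □
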